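# On the detection of heterogeneity in the functional Weibull tail-coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a Weibull tail-coefficient must vary with a functional covariate for the variation to be detectable from $n$ observations. The parameters of the conditional tail are assumed Lipschitz in the covariate, and the auxiliary function of its slowly varying part is $O(y^{-r})$, with known constants. We prove a minimax lower bound $(\log n)^{-\kappa+o(1)}$ with an explicit exponent. The exponent is attained in two settings. The first is a least favourable covariate law on any compact set with power-law metric entropy, for $L^p$ separation with $1\le p<\infty$. The second is a known Gaussian covariate law with eigenvalues of order $j^{-2b}$, $b\ge1$, for $1\le p\le2$. When $r>1$ and the curves are rough enough relative to $r$, heterogeneity is detectable at a strictly finer scale than any estimator of the coefficient can reach.

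**Keywords** – Conditional Weibull tail-coefficient, functional data, minimax testing, mixtures.

**AMS Subject classifications** – 62G32, 62G10, 62C20.

## 1 Introduction

A distribution has a Weibull tail with coefficient $\theta$ when its cumulative hazard function is regularly varying with index $1/\theta$. For a single sample, efficiency bounds are given in [2] and bias-reduced estimators in [5]. Kernel estimators for finite dimensional covariates are studied in [4].

Gardes and Girard [7] let the coefficient depend on a covariate $x$ in a semi-metric space. They prove the asymptotic normality of a kernel estimator of $\theta(x)$, at a logarithmic rate. They then apply it to five spectrometric curves and conclude from the differences between the estimates that the tails are heterogeneous. This raises a question on the limits of their model. How small a variation of $\theta$ can be detected, given that the scale and the slowly varying part also depend on $x$? Can one do better than comparing estimates?

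For heavy tails, tests of constancy or of a parametric form of the tail index are proposed in [3, 17, 19]. Lower bounds for regression on a functional covariate are proved in [14, 16], and the detection of a function of infinitely many variables in white noise is treated in [10]. We know of no separation rate for the conditional Weibull tail-coefficient.

Let $r$ be the rate at which the tail approaches an exact Weibull tail, and let $a$ be an index of the covariate law, which in our first example is the smoothness of the curves. Under the conditions of Section 2, the smallest detectable variation in $L^p$ is $(\log n)^{-\kappa_p(a,r)+o(1)}$, where

$$
\kappa_p(a,r)=\min\left\{r,\ a+\frac{\big((1+r)(a\wedge1)-2a\big)_+}{p\vee2}\right\}.\tag{1}
$$

Under the same conditions, no estimator has an exponent larger than $a\wedge r$. In the regime considered in [7], the accuracy obtained there is therefore also the limit of detection. If $r>1$ and $a<(1+r)/2$, however, detection is strictly easier than estimation.

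The reason is that a variation of $\theta$ too fine to be located still affects the pooled distribution of neighbouring responses. It produces a term in $\tau^2\log^2\tau$, where $\tau$ is the rescaled cumulative hazard, whereas a variation of the scale produces only powers of $\tau$. The lower bound hides this term in a subpopulation with a slightly smaller scale.

Several ingredients have precedents. Separating a common Weibull shape from a random scale by an expansion near the origin goes back to [8, 9, 11]. Treating a rough nuisance function as a random effect in a lower bound is done in [18], and designs built on packings appear in [16]. Our tests reduce the statistical problem to a deterministic stability inequality, in the spirit of [6].

Section 2 states the lower bound and a matching test. Section 3 treats compact sets of curves and Gaussian processes. All proofs are in Section 4.

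## 2 Main results

Let $(E,d)$ be a separable semi-metric space and let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample from a law on $E\times(0,\infty)$. Denote by $\mu$ the law of $X$, and by $\varphi_x(h)=\mu(B(x,h))$ its small ball probability. The conditional cumulative hazard $H(\cdot|x)=-\log\bar F(\cdot|x)$ is continuous and strictly increasing. As in [7], we use the Karamata representation

$$
Q(y|x):=\log H^{-1}(y|x)=\log c(x)+\theta(x)\log y+\int_1^y\frac{\varepsilon(u|x)}{u}\,du,\qquad y\ge1.\tag{2}
$$

Fix $r>0$ and $M>1$. Let $\mathcal F$ be the class of conditional laws satisfying (2) and

**(A.1)** $1/M\le\theta\le M$, $\varepsilon(\cdot|x)$ is continuous, and $|\varepsilon(y|x)|\le My^{-r}$. The functions $\theta$, $\log c$ and $\varepsilon(y|\cdot)$, $y\ge1$, are $M$-Lipschitz.

This is a uniform version of the regularity conditions of [7, Corollary 1], with $-r$ in the role of the second order index. The null hypothesis $\mathcal F_0$ consists of the members of $\mathcal F$ whose coefficient is constant. The constant is unknown, and $c$ and $\varepsilon$ may still depend on $x$.

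For $1\le p<\infty$, heterogeneity is measured by $D_p(\theta)=\inf_{t\in\mathbb R}\|\theta-t\|_{L^p(\mu)}$. In particular, $D_2(\theta)$ is the standard deviation of $\theta(X)$. The minimax risk is

$$
R_n(\delta)=\inf_\phi\Big\{\sup_{F\in\mathcal F_0}\mathbb E_F\phi+\sup_{F\in\mathcal F:\,D_p(\theta)\ge\delta}\mathbb E_F(1-\phi)\Big\},
$$

where the tests $\phi$ may depend on $\mu$, $r$ and $M$. We call $\kappa^*$ the *separation exponent* if $R_n((\log n)^{-\kappa})$ tends to 0 for $\kappa<\kappa^*$ and to 1 for $\kappa>\kappa^*$.

Two conditions on $\mu$ are used, both indexed by $a>0$. The first says that most small balls are not too light. The second says that a sizeable part of $\mu$ splits into many separated pieces.

**(A.2)** For all $\gamma>1/a$ and $K>0$, $\ \mu\{x:\varphi_x(h)<\exp(-h^{-\gamma})\}=O(h^K)$ as $h\to0$.

**(A.3)** For all $0<\gamma<1/a$ and all small $h$, there are finitely many Borel sets $\Gamma_i$, at mutual distances at least $2h$, whose union has mass $h^{o(1)}$ as $h\to0$ and whose open $h$-neighbourhoods each have mass at most $\exp(-h^{-\gamma})$.

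**Theorem 1.** *Let $1\le p<\infty$.*

*(i) If some Lipschitz function on $E$ is not $\mu$-almost surely constant, there is $c_0>0$ such that $R_n(c_0(\log n)^{-r})\to1$.*

*(ii) Under (A.3), $R_n((\log n)^{-\kappa})\to1$ for every $\kappa>\kappa_p(a,r)$.*

*Both statements remain true if $|\varepsilon(\cdot|x)|$ is required, as in [7], to be regularly varying, with index $-r$.*

The matching test uses $r$ and $M$, but not $\mu$, $a$ or $p$. Let $N=\lfloor n^{1/4}\rfloor$. For $i\le N$ and $h\in\{2^{-1},\dots,2^{-n}\}$, form the cell

$$
A_{i,h}=B(X_i,h)\setminus\bigcup_{j<i}B(X_j,h).
$$

Retain the cell if it contains at least $\sqrt n$ of $X_{N+1},\dots,X_n$, and let $\hat S_{i,h}$ be the empirical survival function of the corresponding responses. Let $\mathcal S(\theta_0,h)$ be the set of mixtures $\int\bar F_0(\cdot|x)\,m_0(dx)$, where $F_0\in\mathcal F_0$ has coefficient $\theta_0$ and $m_0$ is a probability carried by a ball of radius $h$. The test $\phi_n$ rejects when

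$$
\inf_{\theta_0\in[1/M,M]}\ \max_{A_{i,h}\text{ retained}}\ \inf_{S\in\mathcal S(\theta_0,h)}\|\hat S_{i,h}-S\|_\infty>n^{-1/5},\tag{3}
$$

an empty maximum being zero.

**Theorem 2.** *For every $\mu$, $\ \sup_{\mathcal F_0}\mathbb E_F\phi_n\le2n^{5/4}\exp(-2n^{1/10})$. Suppose (A.2) holds and let $1\le p<\infty$. Then*

$$
\sup_{F\in\mathcal F:\,D_p(\theta)\ge\delta_n}\mathbb E_F(1-\phi_n)\to0
$$

*for $\delta_n=(\log n)^{-\kappa}$ with any $\kappa<\kappa_p(a,r)$. If $a>r$, this also holds for $\delta_n=C_0(\log n)^{-r}$ with $C_0$ large enough.*

Under (A.2) and (A.3), the separation exponent is thus given by (1). Table 1 displays it for $p\le2$.

| Range | Separation exponent |
|---|---|
| $r\le1$ | $a\wedge r$ |
| $r>1$, $\ a\le1$ | $a(1+r)/2$ |
| $r>1$, $\ 1\le a\le(1+r)/2$ | $(1+r)/2$ |
| $r>1$, $\ a\ge(1+r)/2$ | $a\wedge r$ |

Table 1: Values of $\kappa_p(a,r)$ for $1\le p\le2$.

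The conditions of [7, Corollary 1] correspond to $r\le1$ and $a\ge1+r$. The error of the estimator there has order $|\varepsilon(\log n|x)|$, which is $(\log n)^{-r}$ when $|\varepsilon(y|x)|\asymp y^{-r}$. By Theorems 1(i) and 2, this is the exact order of the smallest detectable heterogeneity in that regime.

For comparison in the other regimes, we record a by-product of the construction.

**Proposition 1.** *Under (A.3), for every $\kappa>a\wedge r$ and all large $n$,*

$$
\inf_{\hat\theta}\sup_{F\in\mathcal F}\mathbb E_F\|\hat\theta-\theta\|_{L^1(\mu)}\ge(\log n)^{-\kappa}.
$$

We have $\kappa_p(a,r)>a\wedge r$ exactly when $r>1$ and $a<(1+r)/2$. For fixed $a$, the difference tends to infinity with $r$. The gain requires tails close to exact Weibull tails. It does not cover Gaussian responses, for which $\varepsilon(y)$ has order $(\log y)/y$.

## 3 Examples

Let $\mathcal N(h)$ be the smallest number of balls of radius $h$ covering $E$.

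**Corollary 1.** *Suppose $E$ is compact and $\log\mathcal N(h)=h^{-1/a+o(1)}$. Then every law on $E$ satisfies (A.2), and some law satisfies (A.3). For that law, the separation exponent is $\kappa_p(a,r)$ for all $r>0$ and $1\le p<\infty$.*

This applies to a Hölder ball of curves of smoothness $a$ on $[0,1]$ with the uniform distance, for which $\log\mathcal N(h)\asymp h^{-1/a}$ [12].

For Gaussian covariates we use a different test, which depends on $\mu$.

**Theorem 3.** *Let $\mu$ be a known centred Gaussian law on a separable Hilbert space, with $d$ the norm distance and eigenvalues $\lambda_j\asymp j^{-2b}$, $b\ge1$. Then (A.3) holds with $a=b+1/2$. For $1\le p\le2$ and every $r>0$, the separation exponent is*

$$
\kappa_2(b+1/2,r)=\min\Big\{r,\ \max\Big(b+\frac12,\frac{1+r}2\Big)\Big\}.
$$

Brownian motion in $L^2[0,1]$ has $b=1$. Its separation exponent is $r$ for $r\le3/2$, then $3/2$ for $3/2\le r\le2$, and $(1+r)/2$ for $r\ge2$. By Proposition 1, the estimation exponent never exceeds $3/2$.

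The Gaussian cases $1/2<b<1$ and $p>2$ are left open. So are the factors $(\log n)^{o(1)}$, except when (A.2) holds with $a>r$. Both tests serve to establish the exponents, and we make no claim about their computation or finite sample performance.

## 4 Proofs

Write $L=\log n$, $\ell=\log L$ and $m(f)=\int f\,dm$. All statements are for large $n$. The constant $C$ may change from line to line. Constants and remainders are uniform over $\mathcal F$ and over the measures $m,m_0$ below. By (2),

$$
Q(y'|x)-Q(y|x)=\theta(x)\log(y'/y)+O\big((y\wedge y')^{-r}\big),\qquad y,y'\ge1,\tag{4}
$$

and $Q(y|\cdot)$ is $M(1+2\log y)$-Lipschitz.

### 4.1 Preliminary results

The first lemma converts a shift of the log-quantile into a change of the hazard. Set $c_1=1/(2M)$ and $C_1=4M$.

**Lemma 1.** *Let $F\in\mathcal F$, let $y$ be large, $s\in\mathbb R$ and $t=\exp\{Q(y|x)+s\}$. Then*

$$
y\{1+\min(c_1s,C_1s)\}\le H(t|x)\le ye^{C_1|s|}.
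$$

*If $|s|\le1/C_1$, then $H(t|x)=ye^{s/\theta(x)}\{1+O(y^{-r})\}$.*

**Proof of Lemma 1.** On $[y/2,\infty)$, the derivative of $Q$ with respect to the logarithm of its argument lies in $[1/(2M),2M]$. If $s\ge-1/C_1$, it follows that $H(t|x)\ge y/2$ and that $\log(H(t|x)/y)$ lies between $s/(2M)$ and $2Ms$. This gives both inequalities, and (4) gives the expansion. If $s<-1/C_1$, the inequalities follow from $0\le H(t|x)\le y$. ∎

Fix $\alpha>0$ and put

$$
\sigma=L^{-\alpha},\qquad\omega=\sigma\ell+L^{-r},\qquad\beta_n=\max(L\ell^2,1/\sigma).
$$

Call a probability $m$ on $E$ *concentrated* if every 1-Lipschitz $f$ is integrable and

$$
\int e^{\beta|f-m(f)|}dm\le e^{\beta\sigma}\qquad\text{for }0\le\beta\le\beta_n.\tag{5}
$$

Any probability carried by a set of diameter at most $\sigma$ is concentrated. The next two lemmas concern the following situation.

**(S)** $F\in\mathcal F$, $F_0\in\mathcal F_0$ has coefficient $\theta_0$, and $m,m_0$ are concentrated. The mixtures $S=\int\bar F(\cdot|x)\,m(dx)$ and $S_0=\int\bar F_0(\cdot|x)\,m_0(dx)$ satisfy $\|S-S_0\|_\infty\le n^{-1/8}$.

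Write $\bar Q(y)=m(Q(y|\cdot))$ and $\bar Q_0(y)=m_0(Q_0(y|\cdot))$.

**Lemma 2.** *Under (S), $|m(\theta)-\theta_0|\le C\omega$, and $|\bar Q(y)-\bar Q_0(y)|\le C(\omega\ell+y^{-r})$ for $1\le y\le L$.*

**Proof of Lemma 2.** First let $y\in\{L/100,eL/100\}$. The functions $Q(y|\cdot)$ and $Q_0(y|\cdot)$ are $C\ell$-Lipschitz. For $\delta\ge0$, Lemma 1 and (5) give a constant $C_2$ such that

$$
S(e^{\bar Q(y)+\delta})\le e^{-y-c_1y\delta}\int e^{C_1y|Q(y|x)-\bar Q(y)|}m(dx)\le e^{-y-c_1y\delta+C_2y\sigma\ell}.
$$

Using also Jensen's inequality, and enlarging $C_2$ if necessary,

$$
S_0(e^{\bar Q_0(y)})\ge\exp\Big\{-y\int e^{C_1|Q_0(y|x)-\bar Q_0(y)|}m_0(dx)\Big\}\ge e^{-y-C_2y\sigma\ell}.
$$

Suppose $\bar Q_0(y)-\bar Q(y)\ge(2C_2+1)\sigma\ell/c_1$. Then at the point $e^{\bar Q_0(y)}$,

$$
S_0-S\ge e^{-y-C_2y\sigma\ell}(1-e^{-y\sigma\ell})\ge n^{-e/100-o(1)},
$$

which contradicts (S). By symmetry, $|\bar Q(y)-\bar Q_0(y)|\le C\sigma\ell$ at both levels. Subtracting the two levels and applying (4) proves the first claim. A second application of (4), between $L/100$ and an arbitrary $y\in[1,L]$, proves the other. ∎

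The next lemma extracts the first two moments of $v(x):=\theta_0/\theta(x)-1$ from a pooled distribution. Note that $|v|$ and $|\theta-\theta_0|$ differ by a factor at most $M$.

**Lemma 3.** *Suppose (S) holds and $r>1$. Fix $0<\zeta<\alpha\wedge1$ and let $y=L^\zeta$. For $k=1,2$, there is a linear combination $T_k$ of indicators of half-lines $(t,\infty)$, whose coefficients have absolute sum at most $Ce^{3y}$, with the following property. The functions $g_k(x)=\int T_k\,dF(\cdot|x)$ and $g_{k,0}(x)=\int T_k\,dF_0(\cdot|x)$ satisfy*

$$
|g_k-v^k|\le Cy^{-1}|v|^k+\rho_k,\qquad\|\rho_k\|_{L^2(m)}+\|g_{k,0}\|_{L^2(m_0)}\le Cy^{1-k-r}\tag{6}
$$

*for some function $\rho_k\ge0$. Consequently, $m(v^2)\le Cy^{-1-r}$.*

**Proof of Lemma 3.** For $s\in[0,1]$, set

$$
t(s)=e^{\bar Q_0(y)+\theta_0s},\qquad u(x)=\frac{\bar Q_0(y)-Q(y|x)}{\theta(x)},\qquad\Psi_x(s)=e^{ye^s}\bar F(t(s)|x).
$$

By (4),

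$$
\log t(s)-Q(ye^s|x)=\theta(x)(u+vs)+O(y^{-r}).\tag{7}
$$

Let $W=|u|+|v|$. Lemma 2 gives

$$
W\le C\big\{|Q(y|\cdot)-\bar Q(y)|+|\theta-m(\theta)|+\omega\ell+y^{-r}\big\}.
$$

Since $\zeta<\alpha\wedge1$ and $r>1$, there is $\eta>0$ such that $yL^{2\eta}(\omega\ell+y^{-r})\le1$. In particular, $yL^{2\eta}\le1/(\sigma\ell^2)$. Then (5) and the Cauchy–Schwarz inequality yield

$$
\int\exp(yL^{2\eta}W)\,dm\le C.
$$

*The set where $yW>L^{-\eta}$.* By Lemma 1 and (7), $\Psi_x(s)\le Ce^{CyW}$ everywhere. Therefore

$$
\int_{\{yW>L^{-\eta}\}}\big(1+\sup_s\Psi_x(s)\big)^2m(dx)\le C\int_{\{yW>L^{-\eta}\}}e^{yL^{2\eta}W/2}dm\le Ce^{-L^\eta/2}.\tag{8}
$$

*The set where $yW\le L^{-\eta}$.* Here (7) and the expansion in Lemma 1 give

$$
\Psi_x(s)=\exp\{-ye^s(e^{u+vs}-1)\}+O(y^{1-r}),
$$

and the argument of the exponential is $O(L^{-\eta})$. Fix an integer $K\ge3$ with $\eta K\ge\zeta(r-1)$. Then

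$$
\Psi_x(s)=\sum_{k=0}^{K-1}\frac{(-y)^k}{k!}e^{ks}(e^{u+vs}-1)^k+O(y^{1-r}).
$$

Replace each $(e^{u+vs}-1)^k$ by its Taylor polynomial of degree $K-1$ in $s$. Its $K$-th derivative is $O(|v|^K)$, and $y^k|v|^K\le L^{-\eta K}\le y^{1-r}$. Hence

$$
\Psi_x(s)=\sum_{0\le j,k<K}a_{kj}(x)\,s^je^{ks}+O(y^{1-r}),\tag{9}
$$

where

$$
a_{11}=-yve^u,\qquad a_{22}=\tfrac12y^2v^2(2e^{2u}-e^u).
$$

*Extraction of the coefficients.* The $K^2$ functions $s^je^{ks}$ are linearly independent on $[0,1]$. There are thus points $s_1,\dots,s_{K^2}$ at which their evaluation matrix is invertible. This gives weights $w_{ki}$, depending only on $K$, such that $\sum_iw_{ki}P(s_i)$ is the coefficient of $s^ke^{ks}$ in every $P$ of their span. Define

$$
T_k=k!\,(-y)^{-k}\sum_iw_{ki}\,e^{ye^{s_i}}\,\mathbb I_{(t(s_i),\infty)}.
$$

Then $g_k(x)=k!(-y)^{-k}\sum_iw_{ki}\Psi_x(s_i)$. The bound on $g_k-v^k$ follows from (8) and (9), since $u=O(1/y)$ wherever (9) applies. The same argument applies to $(F_0,m_0)$, with the same thresholds and $v=0$, and bounds $g_{k,0}$. This proves (6).

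Finally, (S) gives $|m(g_2)-m_0(g_{2,0})|\le Ce^{3y}n^{-1/8}=n^{-1/8+o(1)}$. With (6), this yields $(1-C/y)\,m(v^2)\le Cy^{-1-r}$. ∎

The last lemma provides the laws used in the lower bound. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Fix $\eta>0$, keep $\sigma=L^{-\alpha}$, and let $0<v_n\le\sigma$ and $0<\pi_n\le1/2$ satisfy

$$
\pi_nv_n^2\le\Delta_n:=L^{-\eta}\min\big\{\sigma^2,L^{-(1+r)(\alpha\wedge1)}\big\}.\tag{10}
$$

For $s\in[0,1]$ and $j\in\{-1,0,1\}$, put $w_s=s\sigma\ell^2$, $v_s=s^{1+r}v_n$ and

$$
\bar G_{j,s}(t)=\exp\{-(1+w_s)\,t\,(2t\vee1)^{jv_s}\},
$$

$$
\bar B_s(t)=e^{-t}-\pi_n\chi(t/L)\big(\bar G_{1,s}+\bar G_{-1,s}-2\bar G_{0,s}\big)(t).
$$

All four functions equal $e^{-t}$ when $s=0$. For $t\le2L$, they satisfy the exact identity

$$
\tfrac12\bar B_s+\tfrac{\pi_n}2\bar G_{1,s}+\tfrac{\pi_n}2\bar G_{-1,s}+\big(\tfrac12-\pi_n\big)\bar G_{0,s}=\tfrac12e^{-t}+\tfrac12\bar G_{0,s}.\tag{11}
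$$

**Lemma 4.** *The functions $\bar G_{j,s}$ and $\bar B_s$ are continuous, strictly decreasing survival functions of the form (2), with coefficients $1/(1+jv_s)$ and $1$ respectively. Their auxiliary functions are continuous, vanish for $y\ge3L$ and satisfy $|\varepsilon(y)|\le y^{-r}$. Their parameters $\theta$, $\log c$ and $\varepsilon(y)$ are $C\sigma\ell^C$-Lipschitz in $s$, uniformly in $y$.*

**Proof of Lemma 4.** The hazard of $\bar G_{j,s}$ is less than 1 at $t=1/2$ and is a power function beyond. Thus $\varepsilon=0$ and

$$
\log c=-\frac{\log(1+w_s)+jv_s\log2}{1+jv_s},
$$

which proves the claims for these laws.

For $\bar B_s$, write $\mathcal D=t\,\partial_t$, and let $\lesssim$ denote inequality up to a factor $C\ell^C$. We have $\bar B_s=e^{-t}(1-\pi_nf)$, where $f$ vanishes outside $(1/2,3L)$ and, for $t\ge1/2$,

$$
f=\chi(t/L)\{\Phi(v_s)+\Phi(-v_s)-2\Phi(0)\},\qquad\Phi(z)=e^{-U},\qquad U=t\{(1+w_s)(2t)^z-1\}.
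$$

Let $1/2\le t\le3L$, $|z|\le s\sigma$ and $0\le i\le2$. Since $\ell^2$ dominates $\log(6L)$, we have $U\ge s\sigma t$ and $|\mathcal D^iU|\lesssim s\sigma t$. The quantities $|\mathcal D^i\partial_zU|$, $|\mathcal D^i\partial_z^2U|$ and $|\mathcal D^i\partial_{w_s}U|$ are all $\lesssim t$. Hence

$$
|\mathcal D^i\partial_z^2\Phi|\lesssim t^2e^{-s\sigma t/2},\qquad|\mathcal D^i\partial_z\Phi|+|\mathcal D^i\partial_{w_s}\Phi|\lesssim t.
$$

The function $f$ is a second difference in $z$, and $|\partial_sv_s|+|\partial_sw_s|\lesssim\sigma$. It follows that

$$
|\mathcal D^if|\lesssim v_s^2t^2e^{-s\sigma t/2},\qquad|\partial_s\mathcal D^if|\lesssim\sigma t.
$$

On the same range of $t$,

$$
s^{2+2r}t^2e^{-s\sigma t/2}\le C\sigma^{-2},\qquad s^{2+2r}t^{1+r}e^{-s\sigma t/2}\le C(\sigma^{-1}\wedge L)^{1+r}.
$$

Condition (10) therefore gives $\pi_n|\mathcal D^if|\lesssim L^{-\eta}\min(1,t^{1-r})$. In particular, $\bar B_s>0$.

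The logarithm of the hazard of $\bar B_s$ is $\log t+\xi(t)$, where $\xi=\log\{1-t^{-1}\log(1-\pi_nf)\}$. The preceding bounds imply

$$
|\mathcal D^i\xi|\lesssim L^{-\eta}t^{-r}\quad(i\le2),\qquad|\partial_s\mathcal D^i\xi|\lesssim\sigma\quad(i\le1).
$$

So the hazard is strictly increasing. It equals $t$ outside $(1/2,3L)$, whence $\theta=1$. For $y\ge1$, its inverse $t_y$ satisfies $t_y=y(1+o(1))>1/2$ uniformly, and

$$
\log t_y+\xi(t_y)=\log y,\qquad\log c=\log t_1,\qquad\varepsilon(y)=\frac1{1+\mathcal D\xi(t_y)}-1.
$$

This gives the continuity of $\varepsilon$ and the bound on it. Differentiating the first equation gives $|\partial_s\log t_y|\lesssim\sigma$, and differentiating the last then gives $|\partial_s\varepsilon(y)|\lesssim\sigma$. ∎

### 4.2 Proofs of main results

**Proof of Theorem 1.** (i) Take a 1-Lipschitz function $f$ with $|f|\le1$ that is not almost surely constant, so that $D_p(f)>0$. Let $\delta=(3L)^{-r}$ and define

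$$
c=1,\qquad\theta=1+\delta f,\qquad\varepsilon(y|x)=-\delta f(x)\chi(y/L),
$$

with $H^{-1}(y|x)=y$ for $y\le1$. This law belongs to $\mathcal F$ and has $D_p(\theta)=\delta D_p(f)$. It coincides with the standard exponential law on $(0,2L]$. The total variation distance between the laws of the two samples is thus at most $ne^{-2L}=1/n$, which proves (i).

(ii) Under (A.3), for small $h$, at least two sets $\Gamma_i$ have positive mass. The distance to one of them is not almost surely constant, so (i) applies and covers $\kappa>r$. It remains to treat the second term of (1).

Let $a<\alpha'<\alpha$ and $h=L^{-\alpha'}$. Apply (A.3) with $1/\alpha'<\gamma<1/a$. The open $h$-neighbourhoods $V_i$ of the sets $\Gamma_i$ are disjoint and have mass at most $n^{-3}$. The union $\Gamma$ of the $\Gamma_i$ has mass $L^{-o(1)}$. Put $s(x)=(1-d(x,\Gamma)/h)_+$.

*The two priors.* Outside $\bigcup V_i$, let $Y$ be standard exponential. For each $i$ independently, draw a label that fixes the conditional survival function throughout $V_i$:

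- Under the null prior, it is $e^{-t}$ or $\bar G_{0,s(x)}$, each with probability $1/2$.
- Under the alternative prior, it is $\bar B_{s(x)}$, $\bar G_{1,s(x)}$, $\bar G_{-1,s(x)}$ or $\bar G_{0,s(x)}$, with the probabilities on the left of (11).

*Membership in the model.* The function $s$ is $1/h$-Lipschitz. If $x\in V_i$ and $x'\in V_j$ with $i\ne j$, the triangle inequality gives $s(x)+s(x')\le d(x,x')/h$. All labels give the same law at $s=0$. By Lemma 4, the parameters are therefore Lipschitz on $E$ with constant $C\sigma\ell^C/h=o(1)$. Every draw belongs to $\mathcal F$, and every null draw belongs to $\mathcal F_0$.

*Indistinguishability.* With probability at least $1-n^2\sum_i\mu(V_i)^2\ge1-1/n$, no $V_i$ contains two covariates. Given such covariates, after averaging over either prior, the responses are independent. Their survival functions are the two sides of (11) at $s=s(X_i)$. These agree up to $2L$, where they are at most $n^{-2}$. The total variation distance between the two averaged laws of the sample is thus at most $2/n$.

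*Separation.* Under the alternative prior, consider the total mass of the $\Gamma_i$ labelled $\bar G_1$. Its mean is $\pi_n\mu(\Gamma)/2$ and its variance is at most $n^{-3}$. The same holds for $\bar G_{-1}$. The coefficients on these two sets differ by at least $2v_n$. If $\pi_n$ is at least a negative power of $L$, Chebyshev's inequality shows that, with probability tending to one,

$$
D_p(\theta)\ge v_n\{\pi_n\mu(\Gamma)/4\}^{1/p}.
$$

For $p\ge2$, choose $v_n=\sigma$ and $\pi_n=\Delta_n/\sigma^2$. For $p<2$, choose $v_n=\Delta_n^{1/2}$ and $\pi_n=1/2$. Both choices satisfy (10), and the last bound becomes $L^{-\kappa'+o(1)}$ with

$$
\kappa'=\alpha+\frac{\eta+\big((1+r)(\alpha\wedge1)-2\alpha\big)_+}{p\vee2}.
$$

Averaging the errors of any test over the two priors gives $R_n(L^{-\kappa})\to1$ for $\kappa>\kappa'$. Taking $\alpha$ close to $a$ and $\eta$ close to 0 proves (ii).

Every auxiliary function used above vanishes for $y\ge3L$. Add $y^{-r}\{1-\chi(y/n)\}$ to each of them. This preserves (A.1) and makes $\varepsilon(y|x)=y^{-r}$ for large $y$. It changes the law of the sample by at most $ne^{-2n}$ in total variation. The last assertion follows. ∎

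**Proof of Theorem 2.** Condition on $X_1,\dots,X_N$ and on the indices falling in a given retained cell $A$. The corresponding responses are independent, with survival function $S_A=\int\bar F(\cdot|x)\,\mu(dx|A)$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] bounds the probability of a uniform deviation above $t$, for $k$ observations, by $2e^{-2kt^2}$. There are at most $n^{5/4}$ cells. Hence, outside an event of probability at most $2n^{5/4}\exp(-2n^{1/10})$,

$$
\|\hat S_{i,h}-S_{A_{i,h}}\|_\infty\le n^{-1/5}\quad\text{for all retained cells.}\tag{12}
$$

Under the null, $S_{A_{i,h}}\in\mathcal S(\theta_0,h)$ for the true $\theta_0$. This proves the first assertion.

Now let $\alpha<a$, and consider the radius with $\sigma/4<h\le\sigma/2$. The cells of this radius are disjoint. The expected mass that they leave uncovered is $\int(1-\varphi_x(h))^N\mu(dx)$. By (A.2) with $1/a<\gamma<1/\alpha$, for which $h^{-\gamma}=o(L)$, this is $O(L^{-K})$ for every $K$.

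Cells of mass below $2n^{-1/2}$ have total mass at most $2n^{-1/4}$. By Chebyshev's inequality, all the others are retained with probability $1-O(n^{-1/4})$. For each fixed $K$, the retained cells of radius $h$ thus have total mass at least $1-L^{-K}$, with a probability that tends to one and does not depend on $F$.

Suppose that this event and (12) hold, and that the test accepts. By (3), there is a single $\theta_0$ such that (S) holds for every retained cell $A$ of radius $h$, with $m=\mu(\cdot|A)$ and some $(F_0,m_0)$. Since $A$ has diameter at most $\sigma$, Lemma 2 gives $\sup_A|\theta-\theta_0|\le C\omega$. Taking $K$ large, we obtain

$$
D_p(\theta)\le C\omega.\tag{13}
$$

If $r>1$, Lemma 3 also gives $m((\theta-\theta_0)^2)\le CL^{-\zeta(1+r)}$ in each cell. With $q=p\vee2$, summing over the cells yields

$$
D_p(\theta)^q\le\|\theta-\theta_0\|_{L^q(\mu)}^q\le C\omega^{q-2}L^{-\zeta(1+r)}.\tag{14}
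$$

If $a>r$, choose $\alpha\in(r,a)$, so that (13) gives $D_p(\theta)\le CL^{-r}$. If $a\le r$, then $\omega=L^{-\alpha+o(1)}$. Given $\kappa<\kappa_p(a,r)$, choose $\alpha$ close to $a$ and $\zeta$ close to $\alpha\wedge1$. Then (13) or (14) gives $D_p(\theta)=o(L^{-\kappa})$. In each case, acceptance on these events is incompatible with $D_p(\theta)\ge\delta_n$. ∎

**Proof of Proposition 1.** For $\kappa>r$, use the two laws in the proof of Theorem 1(i). Their coefficients differ by a constant times $L^{-r}$ in $L^1(\mu)$, and their samples are at total variation distance at most $1/n$.

For $\kappa>a$, use the construction of Theorem 1(ii) with $\alpha<\kappa$ and $v_n=\sigma$, but give the labels $\bar G_1$ and $\bar G_{-1}$ probability $1/2$ each. Given the sample, the labels of the unvisited $V_i$ remain uniform. The corresponding $\Gamma_i$ have total mass at least $\mu(\Gamma)-n^{-2}$. At each of their points, the conditional expected error of any estimator is at least $\sigma$. The Bayes risk is therefore at least $L^{-\alpha-o(1)}$. ∎

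**Proof of Corollary 1.** Cover $E$ by $\mathcal N(h/2)$ balls of radius $h/2$. A ball containing a point with $\varphi_x(h)<u$ has mass less than $u$. Thus $\mu\{x:\varphi_x(h)<u\}\le u\,\mathcal N(h/2)$, which gives (A.2).

Let $E_k$ be a maximal set of points at mutual distances at least $2^{-k}$, so that $|E_k|\ge\mathcal N(2^{-k})$. Let $\mu$ be the mixture of the uniform laws on the $E_k$, $k\ge1$, with weights $1/\{k(k+1)\}$. Given a small $h$, choose $k$ with $2h\le2^{-k}<4h$. The open $h$-balls centred on $E_k$ are disjoint, so at least half of them have mass at most $2/|E_k|$. Take their centres as the sets $\Gamma_i$. Their total mass is at least $1/\{2k(k+1)\}=h^{o(1)}$, and (A.3) follows. Theorems 1 and 2 complete the proof. ∎

**Proof of Theorem 3.** Write $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with $(e_j)$ orthonormal, $(\lambda_j)$ nonincreasing and $\xi_j$ independent standard normal.

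*Step 1: the lower bound.* Let $0<\gamma<1/(b+1/2)$ and $J=\lceil2h^{-\gamma}\rceil$. For each $\epsilon\in\{-1,1\}^J$, put

$$
\Gamma_\epsilon=\{\epsilon_j\xi_j\ge1/J\text{ for all }j\le J\}.
$$

For small $h$, we have $\sqrt{\lambda_J}/J\ge h$. The sets are then at mutual distances at least $2h$, and their open $h$-neighbourhoods lie in orthants of mass $2^{-J}\le\exp(-h^{-\gamma})$. Their union has mass at least $(1-1/J)^J\ge1/4$. So (A.3) holds with $a=b+1/2$, and Theorem 1 applies.

For the upper bound, it suffices to treat $p=2$, since $D_p\le D_2$ for $p\le2$.

*Step 2: Hermite approximation.* This step is standard, see [1]. Let $\psi_{\mathbf k}$ be the orthonormal tensor Hermite polynomials in $(\xi_j)$. For a 1-Lipschitz $f$,

$$
\sum_{\mathbf k}\Big(\sum_jk_j/\lambda_j\Big)\langle f,\psi_{\mathbf k}\rangle^2\le1.
$$

Indeed, in finite dimension the left side equals $\mathbb E\|\nabla f\|^2$, and the general case follows by conditioning on finitely many coordinates.

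Let $\mathcal W=\{\psi_{\mathbf k}:\sum_jk_j/\lambda_j\le\Lambda\}$, which contains the constant 1. For every $t>0$,

$$
\log|\mathcal W|\le t\Lambda-\sum_j\log(1-e^{-t/\lambda_j})\le t\Lambda+Ct^{-1/(2b)}.
$$

Optimizing in $t$ gives $\log|\mathcal W|\le C\Lambda^{1/(2b+1)}$. Take for $\Lambda$ a small multiple of $L^{2b+1}$, and let $\Pi$ be the orthogonal projection onto the span of $\mathcal W$. Then, for every 1-Lipschitz $f$,

$$
|\mathcal W|\le n^{1/10},\qquad\|f-\Pi f\|_{L^2(\mu)}\le CL^{-b-1/2}.\tag{15}
$$

*Step 3: Gaussian localization.* Fix $0<\alpha<1$, so that $\beta_n=L\ell^2$, and put $\varsigma^2=\sigma/(2\beta_n)$. Let $J$ now be the number of eigenvalues above $\varsigma^2$. Then $J\le L^{(1+\alpha)/(2b)+o(1)}$, and $b\ge1$ implies $J\ell=o(L)$.

Let $Z\in\mathbb R^J$ consist of the first $J$ coordinates of $X$ plus independent centred Gaussian noise of variance $\varsigma^2$. Denote by $\nu$ the law of $Z$, and by $k(x,z)$ the density of $Z$ given $X=x$ with respect to $\nu$. Then

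$$
\log k(X,Z)\le\frac J2\log(1+\lambda_1/\varsigma^2)+\frac12\sum_{j\le J}\frac{Z_j^2}{\lambda_j+\varsigma^2}.
$$

The first term is $o(L)$, and the sum is chi-squared with $J$ degrees of freedom. Hence

$$
\mathbb P\{k(X,Z)>n^{1/10}\}\le2^{J/2}e^{-L/40}\le n^{-1/50}.\tag{16}
$$

Set $k^*=k\,\mathbb I\{k\le n^{1/10}\}$ and $\varpi(z)=\int k^*(x,z)\mu(dx)$. When $\varpi(z)\ge1/2$, define the probability $m_z=k^*(\cdot,z)\mu/\varpi(z)$. We claim that $m_z$ is concentrated.

The law of $X$ given $Z=z$ is Gaussian with covariance at most $\varsigma^2I$. Under such a law, every 1-Lipschitz $f$ satisfies $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{\beta^2\varsigma^2/2}$ for all real $\beta$ [13]. Since $m_z$ is at most twice this law,

$$
\iint e^{\beta_n|f(x)-f(x')|}m_z(dx)\,m_z(dx')\le8e^{\beta_n^2\varsigma^2}=8e^{\beta_n\sigma/2}\le e^{\beta_n\sigma}.
$$

Jensen's inequality now gives (5).

*Step 4: the test.* For a signed measure $R$ on $E\times(0,\infty)$, put

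$$
\|R\|_*=\sum_{\psi\in\mathcal W}\int\sup_t\Big|\int_{E\times(t,\infty)}\psi(x)k^*(x,z)\,dR\Big|\,\nu(dz).
$$

Let $P_n$ be the empirical law of the sample and $P_F$ the law of $(X,Y)$. For $g\in L^2(\mu)$, symmetrization followed by Doob's inequality along the ordered responses gives

$$
\mathbb E\sup_t\Big|\int_{E\times(t,\infty)}g(x)\,d(P_n-P_F)\Big|\le4n^{-1/2}\|g\|_{L^2(\mu)}.
$$

Also, $\iint\psi^2(k^*)^2\,d\mu\,d\nu\le n^{1/10}$ for each $\psi\in\mathcal W$. Together with (15), these bounds give $\mathbb E\|P_n-P_F\|_*\le4n^{-7/20}$.

Reject when $\inf_{F_0\in\mathcal F_0}\|P_n-P_{F_0}\|_*>n^{-1/4}$. By separability, the infimum may be taken over a countable set. The error of the first kind is at most $4n^{-1/10}$. The same bound holds for the error of the second kind, unless

$$
\|P_F-P_{F_0}\|_*\le3n^{-1/4}\quad\text{for some }F_0\in\mathcal F_0.\tag{17}
$$

It remains to bound $D_2(\theta)$ under (17).

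*Step 5: stability.* Let $\mathcal G$ be the set of $z$ such that $\varpi(z)\ge1/2$ and (S) holds with $m=m_0=m_z$. By (16), the term $\psi=1$ of (17), and Markov's inequality, the event

$$
\Omega=\{Z\in\mathcal G,\ k(X,Z)\le n^{1/10}\}
$$

has probability $1-O(n^{-1/50})$. Given $\Omega$ and $Z=z$, the covariate has law $m_z$.

For $z\in\mathcal G$, Lemma 2 and (5) with $\beta=1/\sigma$ give $\|\theta-\theta_0\|_{L^2(m_z)}\le C\omega$. Integrating in $z$ yields $D_2(\theta)\le C\omega$. Since $\alpha$ can be arbitrarily close to 1, this settles the case $r\le1$.

Let $r>1$ and $y=L^\zeta$ with $0<\zeta<\alpha$. All norms below are in $L^2(\mu)$. Integrating the last bound of Lemma 3 gives

$$
\|v\|\le Cy^{-(1+r)/2}.\tag{18}
$$

The function $T_1$ of that lemma depends on $z$ only through $\bar Q_0(y)$, hence measurably. Define

$$
f(x)=\mathbb E\big[\mathbb I_\Omega\,(g_1-g_{1,0})(X,Z)\mid X=x\big].
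$$

By (6) and Jensen's inequality, $\|f-v\|\le Cy^{-1}\|v\|+Cy^{-r}$. Moreover, for $\psi\in\mathcal W$,

$$
\langle f,\psi\rangle=\int_{\mathcal G}\int\psi(x)k^*(x,z)T_{1,z}(t)\,(P_F-P_{F_0})(dx,dt)\,\nu(dz).
$$

Thus (17) gives $\|\Pi f\|\le\sum_\psi|\langle f,\psi\rangle|\le Ce^{3y}n^{-1/4}$. The function $v$ is $C$-Lipschitz, and

$$
\|v\|\le\|v-\Pi v\|+\|v-f\|+\|\Pi f\|.
$$

Using (15) and absorbing the term $Cy^{-1}\|v\|$, we get

$$
\|v\|\le C\big(L^{-b-1/2}+y^{-r}\big).\tag{19}
$$

Take $\zeta$ close to 1. Then (18) and (19) show that (17) implies $D_2(\theta)=o(L^{-\kappa})$, for any given

$$
\kappa<\max\{(1+r)/2,\ \min(r,b+1/2)\}.
$$

For $r>1$, the right side equals $\kappa_2(b+1/2,r)$. ∎
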